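# The Query Complexity of Manipulation-Proof Fairness Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit is manipulation-proof if its conclusion holds for every model in the hypothesis class that agrees with the answers the auditor has seen. How many queries does this take? For audits that query members of the population, we determine the worst case over populations for every hypothesis class, up to a factor polylogarithmic in the inverse accuracy alone. The answer is a combinatorial parameter, the *flower number*, which interpolates between the VC dimension and the star number. Previous bounds were apart by a factor as large as the VC dimension. One algorithm attains our bound for every target model simultaneously, using only a constrained empirical risk minimization oracle. The same parameter determines the worst-case size of $\epsilon$-nets in every range space. Finally, when arbitrary membership queries are allowed, we show that deterministic manipulation-proof auditing for all populations is as hard as learning the model, up to logarithmic factors.

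## 1 Introduction

A regulator who audits a model through queries sees very little of it. Afterwards, the company may switch to another model that gives the same answers. Yan and Zhang (2022) introduced *manipulation-proof* (MP) audits to guard against this. They asked when knowledge of the hypothesis class makes such audits cheap, and whether an auditor can avoid learning the model. We answer both questions in the worst case over populations.

**Problem Formulation:** The auditor knows a class $\mathcal H$ of classifiers $\mathcal X\to\{0,1\}$ containing the company's model $h^*$. It also knows the feature distributions $D_0,D_1$ of two groups, which we take to have finite support of arbitrary size. It queries values of $h^*$ in order to estimate the demographic parity $\mu(h^*)$, where
$$\mu(h)=\Pr_{x\sim D_1}(h(x)=1)-\Pr_{x\sim D_0}(h(x)=1).$$
We call $(D_0,D_1)$ an *instance*, $D=(D_0+D_1)/2$ its *population*, and the support of $D$ its *pool*. In Section 3, queries must come from the pool. In Section 4, any point of $\mathcal X$ may be queried.

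**Guarantees of the Audit:** The *version space* of a query set $Q$ consists of all $h\in\mathcal H$ that agree with $h^*$ on $Q$. We call $Q$ an *$\epsilon$-certificate* if $\mu$ varies by at most $2\epsilon$ over this version space. The midpoint of that range is then $\epsilon$-accurate for every model the company can switch to. An MP auditor is one whose queries form an $\epsilon$-certificate.

Let $\mathrm{MP}(\mathcal H,\epsilon)$ be the least number of pool queries with which a deterministic auditor achieves this for every instance and every $h^*\in\mathcal H$.

**Baseline: Minimax Search:** Yan and Zhang express the optimal deterministic cost of an instance as the value $\mathrm{Cost}(\mathcal H)$ of a multi-round game. Our $\mathrm{MP}(\mathcal H,\epsilon)$ is the supremum of this value over instances, with the pool as the domain. The game does not reveal which property of $\mathcal H$ makes auditing expensive. Their oracle-efficient algorithm requires an online learner, and its guarantee exceeds the game value by a factor of about $M\log|\mathcal H|\log|\mathcal X|$, where $M$ is the learner's mistake bound.

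**Baseline: Active Learning:** Let $d$ be the VC dimension and $\mathfrak s$ the star number of $\mathcal H$. Up to logarithms, Hanneke and Yang (2015) place the minimax label complexity of realizable active learning between
$$d+\min(\mathfrak s,1/\epsilon)\qquad\text{and}\qquad\min(\mathfrak s,d/\epsilon).\tag{1}$$
The same bounds apply to MP audits. When $\mathfrak s$ is large, they leave open everything between $d+1/\epsilon$ and $d/\epsilon$.

**Our Contributions:**

- We introduce the flower number $\mathfrak f$ and prove that, for every class,
$$\tfrac1{16}\,\mathfrak f(1/\epsilon)-1\ \le\ \mathrm{MP}(\mathcal H,\epsilon)\ \le\ O\big(\mathfrak f(1/\epsilon)\log^7(1/\epsilon)\big).$$
The constant is absolute. Matching bounds also hold for each target separately, and the lower bound holds even if the auditor is told the target (Theorem 3.2).

- We attain the upper bound with a simple randomized algorithm that makes $\mathrm{poly}(d,1/\epsilon)$ calls to a constrained empirical risk minimization (ERM) oracle. Its output is always manipulation-proof (Theorem 3.6).

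- As a consequence, we characterize the worst-case size of $\epsilon$-nets for every range space, up to the same factor (Corollary 3.8).

- With arbitrary membership queries on a finite domain, we show that deterministic MP auditors for all instances yield a learner that pins down the model. This costs a factor $\log|\mathcal X|\cdot\mathrm{polylog}(1/\epsilon)$ in queries and $\mathrm{polylog}(1/\epsilon)$ in accuracy (Theorem 4.1).

### 1.1 Additional Notations

Throughout, $0<\epsilon\le 1/4$ and $1\le d<\infty$. Unspecified constants are absolute. For $V\subseteq\mathcal H$, let
$$\operatorname{diam}_\mu(V)=\max_{h,h'\in V}\big(\mu(h)-\mu(h')\big),\qquad \operatorname{diam}_D(V)=\max_{h,h'\in V}\Pr_{D}(h\ne h').$$
Note that $\operatorname{diam}_\mu(V)\le 2\operatorname{diam}_D(V)$.

A *sample* $S$ is a list of points, possibly with repetitions. Its subsets are sets of positions, and sums over $S$ count repetitions. We write $\operatorname{dist}_S(h,h')=\sum_{x\in S}|h(x)-h'(x)|$, and $\operatorname{diam}_S(V)$ for the corresponding unnormalized diameter. For $\sigma\in\{\pm1\}^S$, let $\langle\sigma,v\rangle_S=\sum_{x\in S}\sigma_xv(x)$.

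A set is a *star* centered at $g\in\mathcal H$ if, for each of its points, some $h\in\mathcal H$ differs from $g$ at that point and nowhere else in the set. The star number $\mathfrak s$ is the supremum of the sizes of stars.

## 2 Related Work

**Manipulation-Proof Auditing:** Our certificates are the $(\mu,\epsilon)$-specifying sets of Yan and Zhang (2022). Their algorithm builds on the link between teaching and query learning (Hegedűs, 1995; Hanneke, 2007), which in general loses a factor $\log|\mathcal H|$. Godinot et al. (2024) relate manipulability to model capacity, measured by Rademacher complexity. Verma et al. (2026) study companies with unrestricted model classes. Ajarra and Basu (2026) bound the cost of multi-group audits with comparison queries through an inter-group star number. Their upper and lower bounds have a gap of the same kind as (1).

**Active Learning:** Querying where consistent classifiers disagree goes back to Cohn et al. (1994). Shattered sets were used for active learning by Hanneke (2012), and Rademacher averages by Koltchinskii (2010). Hanneke and Yang (2015) show that the gap in (1) cannot be closed in terms of $d$ and $\mathfrak s$ alone.

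**Nets and Sparsifiers:** Range spaces of VC dimension $d$ have $\epsilon$-nets of size $\tilde O(d/\epsilon)$ (Haussler and Welzl, 1987). Kupavskii and Zhivotovskiy (2020) give sufficient conditions for smaller nets. Disjoint copies of a rich set system are a standard source of lower bounds. What we add is the converse: every range space that needs large nets contains such a configuration.

Our algorithm repeatedly sets aside some points and halves the rest. This scheme is familiar from quasi-uniform sampling (Varadarajan, 2010). The closest argument is that of Brakensiek and Guruswami (2025). They use the scheme to show that multiplicative sparsification of a set system is governed by its non-redundancy, which is the star number centered at the empty set. In our problem an additive error is allowed, so the star number can be far too large, and the center is unknown.

## 3 Manipulation-Proof Auditing from a Pool

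### 3.1 Optimal Query Complexity

An audit is hard if the company has many disjoint sets of individuals, and can relabel any one of these sets freely without touching the others.

**Definition 3.1 (Flower).** Let $g\in V\subseteq\mathcal H$. A *flower of $V$ centered at $g$* consists of disjoint sets $B_1,\dots,B_r\subseteq\mathcal X$ of a common size $\ell\ge1$, called *petals*, with the following property. For every $j$ and every $U\subseteq B_j$, some $h\in V$ satisfies
$$\{x\in B_1\cup\dots\cup B_r:\ h(x)\ne g(x)\}=U.$$
The *size* of the flower is $r\ell$. For real $R\ge1$, the *flower number* $\mathfrak f_g(R)$ is the largest size of a flower of $\mathcal H$ centered at $g$ with at most $R$ petals. Let $\mathfrak f(R)=\max_{g\in\mathcal H}\mathfrak f_g(R)$.

A flower with one petal is a shattered set, and a flower with singleton petals is a star. In any flower, each petal is shattered and the union of the petals is a star. Petals may also be discarded. Hence, for $\lambda\ge1$,
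$$d\le\mathfrak f_g(R)\le\min(\mathfrak s,dR),\qquad \mathfrak f(R)\ge\min(\mathfrak s,\lfloor R\rfloor),\qquad \mathfrak f_g(\lambda R)\le2\lambda\,\mathfrak f_g(R).\tag{2}$$

Our main theorem says that flowers are the only obstruction to cheap audits.

**Theorem 3.2.** *For every class $\mathcal H$:*

1. *For every $h^*\in\mathcal H$, there is an instance in which every $\epsilon$-certificate for $h^*$ within the pool has at least $\mathfrak f_{h^*}(1/\epsilon)/16-1$ points.*
2. *There is a deterministic algorithm that, given any population $D$ and query access to any $h^*\in\mathcal H$, makes $O(\mathfrak f_{h^*}(1/\epsilon)\log^7(1/\epsilon))$ pool queries and leaves a version space $V$ with $\operatorname{diam}_D(V)\le\epsilon$. In particular, its queries form an $\epsilon$-certificate.*

Part 1 is short and is proved in Appendix B.1. Part 2 follows by derandomizing the algorithm of Section 3.2, and is proved in Appendix B.3.

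The lower bound concerns the existence of a certificate. It therefore applies to randomized auditors, and even to a company that wants to prove its own fairness. So, in the worst case over instances, *finding a certificate for an unknown model is nearly as cheap as exhibiting one for a known model*.

At least one logarithm is necessary. Thresholds on the line have $\mathfrak f\le2$, while distinguishing $\Omega(1/\epsilon)$ well-separated values of $\mu$ takes $\Omega(\log(1/\epsilon))$ queries.

#### 3.1.1 Comparison to Baselines

By (2), Theorem 3.2 recovers both ends of (1). The first example shows that the whole range between them occurs, and that MP auditing can be much more expensive than PAC active learning.

**Example 3.3.** Fix $a\in(0,1]$. Take disjoint blocks $A_1,A_2,\dots$ with $|A_j|=\lceil dj^{a-1}\rceil$. Let $\mathcal H$ consist of the indicators of all sets contained in a single block. For every $a$, the VC dimension is $d$ and $\mathfrak s=\infty$.

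The first $\lfloor1/\epsilon\rfloor$ blocks contain a flower of size $\Omega(d\epsilon^{-a}+1/\epsilon)$. Conversely, querying the pool points of every block of mass more than $\epsilon/2$ gives a certificate. Thus
$$\mathrm{MP}(\mathcal H,\epsilon)=\Theta_a(d\epsilon^{-a}+1/\epsilon).$$
In contrast, PAC learning with constant confidence takes $O(d+1/\epsilon)$ queries. The learner labels $O(1/\epsilon)$ random points. If one is positive, it queries that block, and otherwise it outputs zero. ∎

**Example 3.4.** Consider affine halfspaces in $\mathbb R^p$, where $p\ge2$. On the curve $(t,t^2,\dots,t^p)$, any set of at most $\lfloor p/2\rfloor$ points is cut out by the halfspace $-\prod_i(t-t_i)^2\ge0$. Any disjoint sets of this size therefore form a flower, and $\mathfrak f(1/\epsilon)=\Theta(p/\epsilon)$. ∎

**Example 3.5.** The cost can depend strongly on the target. Let $\mathcal X$ be the pairs from an even number $v$ of records. Each partition of the records gives a classifier that says whether two records are in the same part.

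If $h^*$ has a single part, a star centered at $h^*$ contains no cycle, so $\mathfrak f_{h^*}\le v-1$. If $h^*$ has $v$ parts, edge-disjoint perfect matchings form a flower, so $\mathfrak f_{h^*}(1/\epsilon)=\Omega(v\min(v,1/\epsilon))$. The algorithm adapts to the first case without being told that it holds. ∎

### 3.2 Efficient Randomized Algorithm with Matching Guarantees

We use the constrained ERM oracle of Yan and Zhang (2022). Given two labeled datasets, it returns a classifier that minimizes the (weighted) error on the first, subject to zero error on the second. One call maximizes a linear function of the predictions over the version space. Two calls decide whether the version space is unanimous at a point.

Algorithm 1 repeatedly splits its sample into two *random* groups and finds the two consistent models whose disparities between these groups differ the most. If the difference is large, it queries the points where those models disagree. If the difference is small, either group represents the whole sample well, and the algorithm discards the larger one.

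In the algorithm, $C_0$ and $C_1$ are sufficiently large integer constants, and $V$ always denotes the current version space.

> **Algorithm 1: Auditing with random groups**
>
> **Require:** constrained ERM oracle for $\mathcal H$, VC dimension $d$, instance $(D_0,D_1)$, accuracy $\epsilon$.
>
> 1. Set $L=\lceil3\log_2(1/\epsilon)\rceil+C_0$ and $n=2^Ld$. Draw a sample $S_0$ of $n$ independent points from $D$.
> 2. For each $K=n,n/2,n/4,\dots$ with $K>\epsilon n/2$, run the following *phase*.
>    - **(a)** Set $S\gets S_0$, $k\gets K$, $i\gets0$.
>    - **(b)** While $i<L$ and $k\ge C_1L^3$:
>      - Draw $\sigma\in\{\pm1\}^S$ uniformly. Let $h^+$ maximize and $h^-$ minimize $\langle\sigma,h\rangle_S$ over $V$.
>      - If $\langle\sigma,h^+-h^-\rangle_S>k/(6L)$, query all points of $S$ where $h^+\ne h^-$.
>      - Otherwise, replace $S$ by the smaller sign class of $\sigma$, and set $k\gets k/2$, $i\gets i+1$.
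>    - **(c)** Query all points of $S$ on which $V$ is not unanimous.
> 3. If $\operatorname{diam}_\mu(V)\le2\epsilon$, return the midpoint of the range of $\mu$ on $V$. Otherwise, start afresh.

**Theorem 3.6.** *For every instance and every $h^*\in\mathcal H$, Algorithm 1 halts with probability one, and its output is always $\epsilon$-manipulation-proof. In expectation, it makes*
$$O\big(\mathfrak f_{h^*}(1/\epsilon)\log^7(1/\epsilon)\big)$$
*queries and $O(d\,\epsilon^{-3}\log(1/\epsilon))$ oracle calls.*

The algorithm never computes a flower or the flower number. These enter only through the following structural lemma, which is the main step of the paper.

**Lemma 3.7 (Core lemma).** *Let $V\subseteq\mathcal H$, let $S$ be a sample, and let $0<k\le m$ be reals with $\operatorname{diam}_S(V)\le k$ and $|S|\le m$. For an integer $b\ge1$, let $T$ be the union of a maximal family of disjoint $b$-element subsets of $S$, each shattered by $V$. We call $T$ a $b$-core.*

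*Then $V$ shatters no $b$-element subset of $S\setminus T$. Moreover, if $T\neq\emptyset$, then every $g\in V$ is the center of a flower of $V$ within $S$ that has at most $m/k$ petals, petal size greater than $b/4$, and size at least*
$$\frac{b}{160\,k\,(2+\ln(m/k))}\,|T|.$$

*Proof sketch.* Disjoint shattered sets need not form a flower, because relabeling one set may force changes on the others. These side effects are sparse, since the diameter is at most $k$. After we keep only a small random fraction of the sets, the side effects have low entropy. We can then fix one side effect for each set and delete the points it involves. Many of the sets retain enough labelings to shatter a quarter of their points. The full proof is in Appendix B.2. ∎

To see how the lemma gives Theorem 3.6, take $b\approx k/(C_1L^3)$. The core then has $O(\mathfrak f_{h^*}(1/\epsilon)L^4)$ points. Outside the core, $V$ has too few labelings to correlate with random signs. So whenever the algorithm queries a disagreement set, an $\Omega(1/L)$ fraction of that set consists of new core points. The details are in Appendix B.3.

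We emphasize that the benchmark is the hardest instance, which by restricting $\mathcal X$ may be taken inside the given pool. On an individual instance, our guarantee and that of Yan and Zhang are incomparable.

### 3.3 Consequences for Nets and Other Fairness Notions

For a family $\mathcal R$ of subsets of $\mathcal X$, an *$\epsilon$-net* under $D$ is a subset of the support of $D$ that meets every member of $\mathcal R$ of measure at least $\epsilon$. Let $\mathrm{net}(\mathcal R,\epsilon)$ be the supremum, over finitely supported $D$, of the size of a smallest $\epsilon$-net.

**Corollary 3.8.** *Let $\mathfrak f_\emptyset$ be the flower number of $\mathcal R\cup\{\emptyset\}$ centered at $\emptyset$. Then*
$$\tfrac18\,\mathfrak f_\emptyset(1/\epsilon)\le\mathrm{net}(\mathcal R,\epsilon)\le O\big(\mathfrak f_\emptyset(1/\epsilon)\log^7(1/\epsilon)\big).$$

*Proof.* For the upper bound, run the algorithm of Theorem 3.2 with target $\emptyset$ and accuracy $\epsilon/2$. A range that avoids all queries stays in the version space, so its measure is at most $\epsilon/2$.

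For the lower bound, let $D$ be uniform on a largest flower centered at $\emptyset$ with $r\le1/(2\epsilon)$ petals. A set containing fewer than half of its points misses more than half of some petal. It therefore misses a range of measure more than $1/(2r)\ge\epsilon$. Now apply (2). ∎

**Remark 3.9.** Theorem 3.2 bounds $\operatorname{diam}_D(V)$, so it also covers fairness notions that involve the true outcome, provided the joint distribution is known. For equalized odds, let $D$ be the average of the four feature distributions conditioned on group and outcome, and use accuracy $\epsilon/2$. Both error-rate gaps then vary by at most $2\epsilon$ over $V$. The lower bound carries over by using the hard pair $(D_0,D_1)$ for each outcome.

## 4 Auditing versus Learning with Membership Queries

Theorem 3.2 shows that, from a pool, certifying the single number $\mu(h^*)$ is nearly as expensive as certifying the whole model. Queries outside the pool can make both tasks much cheaper, so the flower number is no longer a lower bound. Nevertheless, the two tasks remain equivalent.

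Let $\mathcal X$ be finite, and allow queries anywhere in $\mathcal X$. We compare two quantities.

- $\mathrm{Audit}(\epsilon)$ is the maximum over instances of the optimal deterministic cost of an MP audit. This is exactly the worst case of Yan and Zhang's $\mathrm{Cost}(\mathcal H)$.
- $\mathrm{Learn}(\eta)$ is the least budget with which, for every $D$ and $h^*$, a deterministic algorithm reaches $\operatorname{diam}_D(V)\le\eta$.

Clearly $\mathrm{Audit}(\epsilon)\le\mathrm{Learn}(\epsilon)$. We prove a converse.

**Theorem 4.1.** *There is a constant $c>0$ such that, for every class on a finite domain, every $\eta\in(0,1/4]$, and $\epsilon=c\eta/\log^3(1/\eta)$,*
$$\mathrm{Learn}(\eta)\le O\big((\mathrm{Audit}(\epsilon)+1)\,\log(2|\mathcal X|)\,\log^7(1/\eta)\big).$$

*Proof sketch.* Suppose a version space contains a flower with large petals and total size $N$. Then its disparity for random groups is nearly constant with probability only $e^{-\Omega(N)}$. A $q$-query audit can end in at most $(2|\mathcal X|)^q$ version spaces, whatever the groups are. So for some choice of groups, any successful audit must destroy all such flowers of size much larger than $q\log|\mathcal X|$. Inserting these audits into Algorithm 1 keeps all cores small. The full proof is in Appendix C. ∎

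The next example shows that some dependence on the domain is necessary.

**Example 4.2.** Let $\mathcal X$ consist of all functions $x:\{0,1\}^d\to\{0,1\}$, and let $h_a(x)=x(a)$ for $a\in\{0,1\}^d$. Every yes/no question about the model is now a membership query. Binary search on $\mu$ gives $\mathrm{Audit}(\epsilon)=O(\log(1/\epsilon))$.

Now let $D$ be uniform on the $d$ coordinate functions. A version space of diameter at most $1/4$ contains at most $2^de^{-d/8}$ models, by (3) below. Hence $\mathrm{Learn}(1/4)=\Omega(d)$. ∎

## 5 Conclusion

The flower number determines the worst-case cost of manipulation-proof auditing from a pool, for every class and every target, and a constrained ERM oracle suffices to attain it. With or without synthetic queries, an auditor who must handle every population gains little by not learning the model.

Two questions remain open. The first is the correct power of $\log(1/\epsilon)$ in Theorem 3.2, which lies between one and seven. The second is the smallest possible dependence on $|\mathcal X|$ in Theorem 4.1.

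## A Auxiliary Lemmas

**Fact A.1 (Sauer, 1972).** A family of subsets of an $m$-element set that shatters no set of more than $v$ elements has at most $\sum_{i\le v}\binom mi$ members.

We use two standard estimates of this sum. It is at most $(em'/\beta)^\beta$ for all positive reals $m'\ge m$ and $\beta\in[v,m']$. Also, by Hoeffding's inequality,
$$\sum_{i\le b/4}\binom bi\le2^be^{-b/8}.\tag{3}$$
In particular, a family of more than $2^be^{-b/8}$ subsets of a set with at most $b$ elements shatters more than $b/4$ elements.

**Fact A.2 (Uniform convergence; see Li et al., 2001).** The sets $\{h\ne h'\}$, for $h,h'\in\mathcal H$, have VC dimension $O(d)$. Consequently, with probability at least $1-\gamma$, a sample $S_0$ of $n\ge C(d+\ln(1/\gamma))/\epsilon^2$ independent points from $D$ satisfies
$$\Big|\Pr_D(h\ne h')-\tfrac1n\operatorname{dist}_{S_0}(h,h')\Big|\le\epsilon/2\quad\text{for all }h,h'\in\mathcal H.\tag{4}$$

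**Fact A.3 (Rademacher processes).** Let $A\subseteq\mathbb R^m$ be finite, with $\|v\|_2\le\rho$ for all $v\in A$. Let $\sigma$ be uniform on $\{\pm1\}^m$, and let $F=\max_{v\in A}\langle\sigma,v\rangle$. Then:

1. $\mathbb EF\le\rho\sqrt{2\ln|A|}$.
2. $\Pr(|F-\mathbb EF|>t)\le C\exp(-ct^2/\rho^2)$ for all $t>0$.
3. $\mathbb E\max_{v\in A}\big|\sum_i\sigma_i|v_i|\big|\le2\,\mathbb E\max_{v\in A}|\langle\sigma,v\rangle|$.

The first item is the sub-Gaussian maximal inequality (Boucheron et al., 2013, Section 2.5). The other two are Talagrand's concentration inequality and the contraction principle (Ledoux and Talagrand, 1991, Chapter 4).

**Lemma A.4.** *Let $w:\mathcal X\to\mathbb R$ have finite support and $\|w\|_1\le1$, and let $x_0\in\mathcal X$. There are a real $a$ and an instance with pool contained in $\operatorname{supp}(w)\cup\{x_0\}$ such that, for all $h$,*
$$\mu(h)=\sum_xw(x)h(x)+a\,h(x_0).$$

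*Proof.* Let $w^+$ and $w^-$ be the positive and negative parts of $w$. Take $D_1=w^++(1-\|w^+\|_1)\delta_{x_0}$ and $D_0=w^-+(1-\|w^-\|_1)\delta_{x_0}$. ∎

## B Deferred Materials from Section 3

### B.1 Proof of Theorem 3.2, Part 1

Take a flower centered at $h^*$ with $r\le1/(4\epsilon)$ petals of size $\ell$, such that $r\ell=\mathfrak f_{h^*}(1/(4\epsilon))$. By (2), $r\ell\ge\mathfrak f_{h^*}(1/\epsilon)/8$.

Let $B$ be the union of the petals, and fix $x_0\in B$. Apply Lemma A.4 with $w(x)=(1-2h^*(x))/(r\ell)$ on $B$ and $w=0$ elsewhere. Every $h$ with $h(x_0)=h^*(x_0)$ then satisfies
$$\mu(h)-\mu(h^*)=\frac{\operatorname{dist}_B(h,h^*)}{r\ell}.$$

Suppose $Q\subseteq B$ has $|Q|<r\ell/2-1$. Then some petal has more than $\ell/2$ points outside $Q\cup\{x_0\}$. Choose $h\in\mathcal H$ that differs from $h^*$ on exactly these points of $B$. It agrees with $h^*$ on $Q$, and $\mu(h)-\mu(h^*)>1/(2r)\ge2\epsilon$. Hence $Q$ is not an $\epsilon$-certificate. ∎

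### B.2 Proof of Lemma 3.7

The first assertion follows from maximality. For the second, let $B_1,\dots,B_r$ be the shattered sets, so that $|T|=rb\le m$. Since $r\ge1$, we have $b\le k$.

For every $j$ and $U\subseteq B_j$, fix $h_{j,U}\in V$ that differs from $g$ within $B_j$ exactly on $U$. Let $\Delta_{j,U}$ be the set of all positions of $S$ where $h_{j,U}\ne g$. Then $|\Delta_{j,U}|\le k$. Put
$$z=\frac km,\qquad\Lambda=2+\ln\frac1z,\qquad\theta=\frac b{20k\Lambda}\le1.$$

**Step 1: keeping a fraction of the sets.** For $J\subseteq\{1,\dots,r\}$ and $j\in J$, define
$$N_j=\bigcup_{i\in J\setminus\{j\}}B_i,\qquad t_j(U)=\Delta_{j,U}\cap N_j,\qquad Y_j=z|N_j|+\Big(1+\ln\frac1z\Big)\mathbb E_U|t_j(U)|,$$
where $U$ is a uniformly random subset of $B_j$. The set $t_j(U)$ is the side effect of flipping $U$.

Include each index in $J$ independently with probability $\theta$. Then
$$\mathbb E[Y_j\mid j\in J]\le z\theta m+\Big(1+\ln\frac1z\Big)\theta k=\theta k\Lambda=\frac b{20}.$$
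Therefore we can fix $J$ such that
$$\sum_{j\in J}\Big(\frac b{10}-Y_j\Big)\ge\frac{\theta rb}{20}.\tag{5}$$

**Step 2: fixing the side effects.** For $j\in J$, let $P_j$ be the law of $t_j=t_j(U)$. By Jensen's inequality,
$$\mathbb E_U\ln\frac{z^{|t_j|}}{P_j(t_j)}\le\ln\sum_{Z\subseteq N_j}z^{|Z|}=|N_j|\ln(1+z)\le z|N_j|.$$
Rearranging gives $\mathbb E_U\big[\ln(1/P_j(t_j))+|t_j|\big]\le Y_j$. Thus some $Z_j\subseteq N_j$ satisfies
$$a_j+|Z_j|\le Y_j,\qquad\text{where }a_j=\ln\frac1{P_j(Z_j)}.$$
The family $\mathcal U_j=\{U\subseteq B_j:t_j(U)=Z_j\}$ has $2^be^{-a_j}$ members.

**Step 3: deleting the side effects.** Let $Z=\bigcup_{j\in J}Z_j$ and $e_j=a_j+|B_j\cap Z|\ge0$. Since the $B_j$ are disjoint,
$$\sum_{j\in J}e_j\le\sum_{j\in J}(a_j+|Z_j|)\le\sum_{j\in J}Y_j.$$
So (5) holds with $e_j$ in place of $Y_j$. Call $j\in J$ *good* if $e_j<b/10$. Only good indices contribute positive terms to that sum, and each contributes at most $b/10$. Hence at least $r'=\lceil\theta r/2\rceil$ indices are good. Keep exactly $r'$ of them.

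For a good $j$, the number of distinct sets $U\setminus Z$ with $U\in\mathcal U_j$ is at least
$$2^be^{-a_j}\,2^{-|B_j\cap Z|}\ge2^be^{-e_j}>2^be^{-b/8}.$$
By Fact A.1 and (3), $\mathcal U_j$ shatters a set $B'_j\subseteq B_j\setminus Z$ of size $\lfloor b/4\rfloor+1$.

**Step 4: concluding the proof.** For $U\in\mathcal U_j$, the classifier $h_{j,U}$ differs from $g$ within $\bigcup_{i\in J}B_i$ exactly on $U\cup Z_j$. Every $B'_i$ avoids $Z_j$. So within the union of the $B'_i$, this classifier differs from $g$ exactly on $U\cap B'_j$, which can be any subset of $B'_j$.

Thus the sets $B'_j$ form a flower centered at $g$. Their positions hold distinct points, because each position can be flipped alone.

The number of petals is $r'\le\lceil m/(80k)\rceil\le m/k$, where we use $m/k\ge1$. The size of the flower is at least
$$\frac{\theta r}2\cdot\frac b4=\frac{b\,|T|}{160k\Lambda}.\qquad∎$$

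### B.3 Proof of Theorem 3.6 and Theorem 3.2, Part 2

A *run* is one execution of steps 1 and 2 of Algorithm 1. A run has at most $L$ phases. A *level* consists of the iterations of step 2(b), within one phase, that share the same value of $i$. At all times in a phase,
$$k=2^{-i}K,\qquad|S|\le2^{-i}n\le2k/\epsilon.\tag{6}$$

For each level, set
$$\tau=\frac k{18L},\qquad\beta=\frac k{C_1L^3},\qquad b=\lceil\beta\rceil,\qquad m=2^{1-i}n.$$
Let $T$ be a $b$-core for the version space at the start of the level, chosen by a fixed rule. For the current version space $V$, define
$$F(\sigma)=\max_{h,h'\in V}\langle\sigma,h-h'\rangle_S,\qquad F_0(\sigma)=\max_{h,h'\in V}\langle\sigma,h-h'\rangle_{S\setminus T},$$
$$G(\sigma)=\max_{h,h'\in V}\big|\langle\sigma,|h-h'|\rangle_S\big|.$$
The algorithm queries if $F(\sigma)>3\tau$, and halves the sample otherwise. Call $\sigma$ *typical* if
$$F(\sigma)\ge\mathbb EF-\tau,\qquad F_0(\sigma)\le\mathbb EF_0+\tau,\qquad G(\sigma)\le\mathbb EG+\tau.$$
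The expectations are over fresh uniform signs. Typicality depends only on the history known to the algorithm.

**Lemma B.1.** *As long as all sign vectors in a run are typical:*

1. *$\operatorname{diam}_S(V)\le2k$ throughout every phase.*
2. *The phase with parameter $K$ ends with $\operatorname{diam}_{S_0}(V)\le K/2$.*

*Proof.* By induction on phases, we may assume that $\operatorname{diam}_{S_0}(V)\le K$ when the phase starts. We claim that throughout the phase,
$$\big|2^i\operatorname{dist}_S(h,h')-\operatorname{dist}_{S_0}(h,h')\big|\le\frac{iK}{2L}\quad\text{for all }h,h'\in V.\tag{7}$$
This holds for $i=0$. Queries preserve it, because they only shrink $V$.

Consider a halving step. Here $F(\sigma)\le3\tau$, so $\mathbb EF\le4\tau$. The set of differences $h-h'$ is symmetric, so Fact A.3(3) gives $\mathbb EG\le2\,\mathbb EF\le8\tau$. Hence $G(\sigma)\le9\tau$. For either sign class $S'$ and all $h,h'\in V$,
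$$\big|2\operatorname{dist}_{S'}(h,h')-\operatorname{dist}_S(h,h')\big|=\big|\langle\sigma,|h-h'|\rangle_S\big|\le9\tau=\frac k{2L}.$$
Multiplying by $2^i$ and applying the triangle inequality proves (7) for $i+1$.

Since $i\le L$, inequality (7) gives $\operatorname{diam}_S(V)\le3k/2$, which proves item 1. After step 2(c) we have $\operatorname{diam}_S(V)=0$, so (7) gives item 2. ∎

**Lemma B.2.** *As long as all sign vectors in a run are typical, a level with core $T$ makes at most $36L|T|$ queries.*

*Proof.* Throughout the level, $V$ has VC dimension at most $b-1<\beta$ on $S\setminus T$. Also $\beta\le m\le4k/\epsilon$. By Fact A.1, the number $M$ of labelings of $S\setminus T$ by $V$ satisfies
$$\ln M\le\beta\ln\frac{em}\beta\le\frac k{C_1L^3}\ln\frac{4eC_1L^3}\epsilon\le\frac k{8\,(18L)^2}.$$
The last inequality holds for a large enough absolute constant $C_1$, because $L\ge\ln(1/\epsilon)$.

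There are at most $M^2$ differences $h-h'$ on $S\setminus T$. By Lemma B.1, each has Euclidean norm at most $\sqrt{2k}$. Fact A.3(1) gives $\mathbb EF_0\le\sqrt{8k\ln M}\le\tau$. So every typical $\sigma$ has $F_0(\sigma)\le2\tau$.

In a querying step, it follows that $\langle\sigma,h^+-h^-\rangle_T>3\tau-2\tau=\tau$. Thus $h^+$ and $h^-$ disagree at more than $\tau$ positions of $T$. None of these has been queried before, since both classifiers lie in $V$, and all of them are queried now.

There are therefore at most $|T|/\tau$ querying steps. Each makes at most $2k=36L\tau$ queries. ∎

**Query complexity of a typical run.** Write $f=\mathfrak f_{h^*}(1/\epsilon)$. At the start of a level, apply Lemma 3.7 with diameter bound $2k$, size bound $m$, and center $h^*$. This is permitted because $m/(2k)=n/K\in[1,2/\epsilon]$. Using (2), we get
$$|T|\le160\cdot\frac{2k}b\Big(2+\ln\frac2\epsilon\Big)\mathfrak f_{h^*}(2/\epsilon)=O(L^4f).\tag{8}$$
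By Lemma B.2, each level makes $O(L^5f)$ queries.

Now consider step 2(c). If $i=L$, it makes at most $2^{-L}n=d\le f$ queries. Otherwise $k<C_1L^3$. The positions it queries are exactly the $1$-core, so (8) with $b=1$ bounds their number by $O(L^4f)$.

There are at most $L$ phases, each with at most $L$ levels. The run therefore makes $O(L^7f)$ queries. By Lemma B.1, it ends with $\operatorname{diam}_{S_0}(V)\le\epsilon n/2$. If $S_0$ satisfies (4), this gives $\operatorname{diam}_D(V)\le\epsilon$, and the test in step 3 succeeds.

**Probability of a typical run.** For $C_0$ large enough, Fact A.2 shows that (4) fails with probability at most $2^{-L-1}$.

Condition on any history in which all sign vectors so far were typical. By Lemma B.1, each of $F$, $F_0$ and $G$ is a maximum of linear forms of norm at most $\sqrt{2k}$. Since $k\ge C_1L^3$, Fact A.3(2) shows that the next sign vector is atypical with probability at most
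$$3C\exp\Big(-\frac{c\tau^2}{2k}\Big)\le3C\exp\Big(-\frac{cC_1L}{648}\Big).\tag{9}$$

Every querying step queries more than $3\tau$ new positions of $S$. By (6), a level therefore draws at most $1+12L/\epsilon$ sign vectors, and a run draws at most $13L^3/\epsilon$. For $C_1$ large enough, a union bound over the first atypical draw shows that all draws are typical with probability at least $1-2^{-L-1}$.

**Proof of Theorem 3.6.** The test in step 3 ensures that every output is manipulation-proof. With probability at least $1-2^{-L}$, a run makes $O(L^7f)$ queries and passes this test. Every run makes at most $n=2^Ld$ queries. So a run makes $O(L^7f)+d=O(L^7f)$ queries in expectation. Runs are independent, and their expected number is at most two.

Every iteration of step 2(b) queries a new point or halves the sample. Step 2(c) needs at most $2n$ oracle calls per phase, and step 3 needs two. A run and its test therefore make $O(nL)=O(d\,\epsilon^{-3}\log(1/\epsilon))$ oracle calls. ∎

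**Proof of Theorem 3.2, Part 2.** Choose $S_0$ to satisfy (4). Replace each random sign vector by the lexicographically first typical one. Such a vector exists by (9), and it is determined by the algorithm's history. The resulting run is deterministic, and the analysis of a typical run applies to it for every $h^*$. ∎

## C Deferred Materials from Section 4

For a sample $S$ and a nonempty $V\subseteq\mathcal H$, write $F_V(\sigma)=\max_{h,h'\in V}\langle\sigma,h-h'\rangle_S$. The *oscillation* of a function is its maximum minus its minimum.

**Lemma C.1.** *Suppose $V$ has a flower within $S$ with $r$ petals of size $\ell$. Then, for uniform $\sigma\in\{\pm1\}^S$,*
$$\Pr\big(F_V(\sigma)\le\ell/4\big)\le e^{-r\ell/8}.$$

*Proof.* Choose one position of $S$ for each point of the flower, and condition on the signs at all other positions. Let $g$ be the center, and put $s_x=1-2g(x)$. Let $h_{j,U}\in V$ be a classifier that flips exactly $U\subseteq B_j$ within the flower. Then
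$$\langle\sigma,h_{j,U}-g\rangle_S=\sum_{x\in U}s_x\sigma_x+o_j(U),$$
where $o_j(U)$ is fixed by the conditioning.

Let $E_j$ be the event that this function of $U$ has oscillation at most $\ell/4$. It depends only on the signs on $B_j$, so the events $E_1,\dots,E_r$ are independent. If $F_V(\sigma)\le\ell/4$, all of them occur.

Suppose two sign patterns $\sigma,\sigma'$ on $B_j$ both lie in $E_j$. Subtracting, the function $U\mapsto\sum_{x\in U}s_x(\sigma_x-\sigma'_x)$ has oscillation at most $\ell/2$. Its oscillation equals $\sum_{x\in B_j}|\sigma_x-\sigma'_x|$, which is twice the Hamming distance between $\sigma$ and $\sigma'$. So $E_j$ is contained in a Hamming ball of radius $\ell/4$. By (3), $\Pr(E_j)\le e^{-\ell/8}$. ∎

The next lemma plays anti-concentration against the number of possible transcripts, as in lower bounds for the gap-Hamming problem (Chakrabarti and Regev, 2012). Put
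$$q=\mathrm{Audit}(\epsilon)+1,\qquad N=8q\ln(2|\mathcal X|).$$

**Lemma C.2.** *Let $V$ be the current version space, let $S$ be a nonempty sample, and let $b\ge32\epsilon|S|$. There is a deterministic procedure that makes at most $q$ queries and has the following property. Every flower of the resulting version space that lies within $S$ and has petal size greater than $b/4$ has size at most $N$.*

*Proof.* Call a nonempty subset of $V$ a *cell* if it consists of the members of $V$ that agree with some sequence of $q$ labeled points. There are at most $(2|\mathcal X|)^q$ cells. Call a cell *bad* if it has a flower within $S$ with petal size greater than $b/4$ and size greater than $N$.

By Lemma C.1, each bad cell $W$ satisfies
$$\Pr\big(F_W(\sigma)\le b/16\big)<(2|\mathcal X|)^{-q}.$$
We can therefore fix $\sigma$ such that $F_W(\sigma)>b/16$ for every bad cell $W$.

Apply Lemma A.4 to the functional $h\mapsto\langle\sigma,h\rangle_S/|S|$, with any $x_0$. Run an optimal deterministic MP auditor on the resulting instance, and also query $x_0$. This takes at most $q$ queries, so the new version space $W$ is a cell.

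On $W$, the value $h(x_0)$ is constant and $\mu$ varies by at most $2\epsilon$. Hence $F_W(\sigma)\le2\epsilon|S|\le b/16$, and $W$ is not bad. ∎

**Proof of Theorem 4.1.** Let $L$ be the parameter of Algorithm 1 for accuracy $\eta$. Choose the constant $c$ so that $\epsilon\le\eta/(64C_1L^3)$.

*Step 1: bounding the VC dimension.* Apply Lemma C.2 with $V=\mathcal H$, a shattered set $S$ of size $d$, and $b=d$. The procedure has at most $2^q$ outcomes. One of them therefore leaves at least $2^{d-q}$ labelings of $S$.

If $q<d/8$, this version space shatters more than $d/4$ points of $S$, by Fact A.1 and (3). These points form a flower with one petal, so $d/4<N$. If $q\ge d/8$, then $d\le8q$. In both cases, $d=O(N)$.

*Step 2: the learner.* Given $D$, run the deterministic algorithm of Appendix B.3 with accuracy $\eta$, with two insertions:

- At the start of each level, before the core is chosen, apply Lemma C.2 to the current sample with $b=\lceil k/(C_1L^3)\rceil$.
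- Before step 2(c), if $k<C_1L^3$, apply Lemma C.2 with $b=1$.

Skip an insertion if the sample is empty. Otherwise, in both cases, (6) gives
$$b\ge\frac{k}{C_1L^3}\ge\frac{\eta|S|}{2C_1L^3}\ge32\epsilon|S|,$$
so the lemma applies.

The inserted queries only shrink $V$. Lemmas B.1 and B.2 and the existence of typical sign vectors are therefore unaffected. In particular, the algorithm ends with $\operatorname{diam}_D(V)\le\eta$.

*Step 3: counting queries.* The flower supplied by Lemma 3.7 belongs to the current version space, lies within $S$, and has petal size greater than $b/4$. By Lemma C.2, its size is at most $N$. Thus (8) becomes $|T|=O(L^4N)$.

Each level now makes $q+O(L^5N)$ queries. Each execution of step 2(c), together with its insertion, makes at most $q+O(L^4N)+d$ queries. Summing over at most $L$ phases of at most $L$ levels, and using Step 1, the total is
$$O(L^7N)=O\big((\mathrm{Audit}(\epsilon)+1)\log(2|\mathcal X|)\log^7(1/\eta)\big).\qquad∎$$
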